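# Spin networks with random thresholds: the cycles that replace unimodal chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $M$ spins with a synaptic matrix of rank one can simulate a chaotic interval map, although every spin trajectory ends in a cycle. We describe these cycles as $M\to\infty$ when the map is sampled at independent, uniformly distributed, frozen thresholds. We treat a class of unimodal Collet–Eckmann maps containing $4q(1-q)$ and almost every logistic map without an attracting cycle.

For a quadratic maximum, the period has order $\sqrt{M/\log M}$, the periods and basins obey the limit laws of random mappings, and the cycle reproduces the invariant measure of the map. For a maximum of order $\ell>2$, the time scale is $M^{1/\ell}$ and the limit law is determined by the critical orbit. In this class, the invariant measure is lost with positive limiting probability exactly when $\ell>2$ and the critical orbit is finite.

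## 1. Introduction

We study networks of spins $s_i\in\{-1,1\}$,

$$s_i(t+1)=\operatorname{sgn}\Big(\sum_{j=1}^M K_{ij}s_j(t)+\theta_i\Big)\qquad i=1,\dots,M,\tag{1.1}$$

with $\operatorname{sgn}0=1$. Vakulenko and Gordon [1] showed that a matrix $K$ of rank $p$ suffices to simulate any continuous map of the $p$-dimensional cube. For a map $G$ of $[0,1]$, one version of their construction is as follows. Choose $0=\xi_0<\xi_1<\dots<\xi_M<1$ and put

$$K_{ij}=b_j=\tfrac12\big(G(\xi_j)-G(\xi_{j-1})\big),\qquad \theta_i=b_0-\xi_i,\qquad b_0=\tfrac12\big(G(\xi_M)+G(0)\big).\tag{1.2}$$

The hidden coordinate $q=b_0+\sum_j b_js_j$ then satisfies

$$q(t+1)=G(\lfloor q(t)\rfloor),\tag{1.3}$$

where $\lfloor q\rfloor$ is the largest $\xi_i\le q$.

For chaotic $G$, this approximation says little about large times. The computations in [1] for $G(q)=4q(1-q)$ gave periods that vary erratically with $M$. The spin correlations agreed with the Bowen–Ruelle–Sinai (BRS) measure mainly when the cycle happened to be long. The mean period was expected to grow like $M^\rho$, with $\rho$ depending on the attractor. This leaves three questions: how long are the cycles, how large are their basins, and do they carry the BRS statistics?

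There is a well developed heuristic picture. Beck and Roepstorff [2] and Grebogi, Ott and Yorke [3] studied periods created by round-off, and [3] predicts that $\rho$ is half the correlation dimension. Random mappings serve as a model both for asymmetric networks [4, 5] and for discretized chaos [6]. For the maps $1-|2q-1|^\ell$, computations and stochastic models indicate a collapse onto an unstable fixed point, with a transition at $\ell=2$ [7, 8]. See [9] for recent floating-point experiments.

Rigorous results are of a different kind. Góra and Boyarsky [10] recover an absolutely continuous measure under the assumption that very long discrete orbits exist. Guihéneuf [11] shows that discretizations of generic $C^1$ expanding circle maps can reproduce any invariant measure along a subsequence of grids. The correlation dimension is known to govern close approaches of exact orbits of rapidly mixing systems [12].

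The aim of this paper is to answer the three questions for maps with a critical point, which is the case examined numerically in [1]. We take the $\xi_i$ to be $M$ independent uniform points, arranged in increasing order. They are drawn once, and the dynamics is then deterministic. Equally spaced thresholds are not covered.

The proof uses the binding periods of Benedicks and Carleson [13]. Our density estimates adapt the approach of Baladi and Viana [14] to stochastic stability, with smooth cut-offs as in [15]. We prove them in the form needed here. To these we add an exact reduction of the network to a Markov chain, a sharp bound on short returns, and an analysis of how trajectories merge along the critical orbit.

## 2. Main mathematical results

### 2.1. The class of maps

Let $G:[0,1]\to[0,1]$ be $C^2$, with $G(0)=G(1)=0$, $G'>0$ on $[0,c)$ and $G'<0$ on $(c,1]$. Away from $c$, let it be $C^3$ with negative Schwarzian derivative. Let all its periodic orbits be hyperbolic and repelling. Write

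$$c_j=G^j(c),\qquad D_j=(G^{j-1})'(c_1),\qquad d(x)=|x-c|.$$

Near $c$ we require $G=c_1-|\varphi|^\ell$, where $\ell\ge2$ and $\varphi$ is a $C^3$ diffeomorphism with $\varphi(c)=0$. We assume

**(H1)** $|D_j|\ge C^{-1}\lambda^j$ for some $\lambda>1$ (the Collet–Eckmann condition);

**(H2)** $j^{-1}\log d(c_j)\to0$.

We use three known facts about such maps.

**(F1)** Along orbits that avoid a given neighbourhood of $c$, the derivative grows uniformly exponentially [16, chapter III].

**(F2)** There are $\kappa_0\in(0,1)$ and arbitrarily small $\delta$ such that $|(G^k)'(x)|\ge\kappa_0$ whenever $k\ge0$ is the first time with $d(G^kx)<\delta$ [17].

**(F3)** There is a unique absolutely continuous invariant probability $\mu$, the BRS measure. Its support is a cycle of $m$ intervals, which has $c$ in its interior and absorbs almost every orbit. Its density is bounded below there. On each of these intervals $G^m$ is exact: the images of any probability density converge in $L^1$ to the normalized restriction of $\mu$ [16, chapter V], [18].

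Our last assumption is

**(H3)** either $m=1$, or the critical orbit $\{c_j\}$ is infinite.

We shall see that $\varrho=\lim_{h\to0}\mu[c-h,c+h]/2h$ exists and lies in $(0,\infty)$.

Take $q(0)$ uniform on $[0,1]$ and independent of the thresholds. Let $S$ and $T$ be the transient length and the period of the sequence $\lfloor q(t)\rfloor$. Let $\mu_M$ be the uniform measure on the limit cycle of $q(t)$. Probabilities refer to both the thresholds and $q(0)$.

The following object describes the network near the critical orbit. Given $w\in\mathbb R$ and independent standard exponential variables $E_j$, put

$$w_1=w,\qquad w_{j+1}=G'(c_j)(w_j-E_j).\tag{2.1}$$

The *trail from $w$* is the sequence of vertical segments $\{c_j\}\times[w_j-E_j,w_j]$, $j\ge1$.

### 2.2. Quadratic maximum

**Theorem 1.** *Let $G$ be as in section 2.1, with (H1)–(H3) and $\ell=2$. There is a constant $\kappa\in(0,\infty)$ such that, as $M\to\infty$, the following hold.*

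*(a) The pair $\sqrt{\kappa\log M/M}\,(S,T)$ converges in law to the distribution with density $e^{-(x+y)^2/2}$ on $x,y>0$.*

*(b) The Lebesgue measures of the basins of the cycles, in decreasing order, converge in law to the Poisson–Dirichlet distribution with parameter $1/2$.*

*(c) $\mu_M\to\mu$ weakly, in probability.*

*If the critical orbit is infinite, then*

$$\kappa=\frac{2\varrho^2}{|G''(c)|}\int_{\mathbb R}\mathbb P(\text{independent trails from }0\text{ and }w\text{ meet})\,dw .\tag{2.2}$$

Thus the periods and basins behave like those of a uniformly random mapping of $M/(\kappa\log M)$ points. We note two consequences.

(1) A few cycles attract almost all initial values of $q$. The probability that two independent initial values reach the same cycle tends to $2/3$.

(2) The time-averaged spin correlations take the values predicted by the BRS measure. In probability,

$$\max_{i<j}\big|\langle s_is_j\rangle-1+2\mu[\xi_i,\xi_j]\big|\to0 .$$

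Indeed, $s_i(t+1)s_j(t+1)=-1$ exactly when $\xi_i\le q(t)<\xi_j$, and $\mu$ has no atoms.

### 2.3. Flatter maximum

For $\ell>2$, take a Poisson process of points $(t,z)$ in $(0,\infty)\times\mathbb R$ with intensity $\varrho$. Each point emits, at time $t$, an independent trail from $-|\varphi'(c)z|^\ell$. Order all segments first by $t$ and then by $j$.

Consider the first segment that meets an earlier segment or contains the origin $(0,0)$. Let $t^*$ be its emission time. Let $t_*$ be the emission time of the highest earlier segment that it meets, with $t_*=t^*$ if there is none. Put $S_\infty=t_*$ and $T_\infty=t^*-t_*$.

**Theorem 2.** *Let $G$ be as in section 2.1, with (H1)–(H3) and $\ell>2$. Almost surely that first segment exists and $0<t^*<\infty$. Moreover,*

$$M^{-1/\ell}(S,T)\to(S_\infty,T_\infty)\quad\text{in law}.$$

*(a) If the critical orbit is infinite, then $T_\infty>0$ almost surely, and $\mu_M\to\mu$ in probability.*

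*(b) If it is finite, then $P_*=\mathbb P(T_\infty=0)$ lies strictly between $0$ and $1$. The measure $\mu_M$ converges in law to a random measure. This measure equals $\mu$ with probability $1-P_*$. With probability $P_*$ it is the uniform measure on the repelling cycle on which $c$ lands.*

In case (b), increasing the number of neurons does not remove the risk that the network settles on an unstable orbit of $G$.

## 3. Reduction of the network to a Markov chain

### 3.1. The coupling

Throughout the proof we put

$$n=\sqrt{M/\log M}\quad(\ell=2),\qquad n=M^{1/\ell}\quad(\ell>2).$$

Consider the chain

$$x_t=q_t-E_t/M,\qquad q_{t+1}=G(x_t),\qquad I_t=[x_t,q_t],\tag{3.1}$$

with independent standard exponential $E_t$ and $q_0=q(0)$. Call $t$ a *hit* if $I_t$ contains $0$ or meets an earlier interval.

**Lemma.** *Fix $H$. Up to time $Hn$, the network and the chain can be coupled so that the following holds with probability $1-o(1)$. Before the first hit, $\lfloor q(t)\rfloor=x_t$. At the first hit, $\lfloor q(t)\rfloor=x_s$, where $I_s$ is the rightmost earlier interval met. If none is met, then $\lfloor q(t)\rfloor=0$.*

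*The same holds for any fixed number of trajectories, explored one after another with independent chains, each up to its first hit. Intervals of previously explored trajectories then count as earlier intervals.*

*Proof.* First replace the thresholds by a Poisson process of intensity $M$. Find $\lfloor q(t)\rfloor$ by searching to the left of $q(t)$. The intervals already searched contain thresholds only at their left ends. Elsewhere the process is still Poisson. The search therefore stops after an exponential distance, unless it first reaches a searched interval or $0$. This is the stated rule.

Suppose the exploration has found $N$ thresholds and covered length $v$. The likelihood ratio between $M$ uniform points and the Poisson process is

$$\frac{M!}{(M-N)!\,M^N}(1-v)^{M-N}e^{Mv}.$$

Both $N$ and $Mv$ are $O(n)$ in probability, and $n=o(\sqrt M)$. Hence the ratio tends to $1$. ∎

### 3.2. Outline of proof

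It remains to locate the first hit. Appendix A shows that the chain forgets its past in a time polynomial in $\log M$. It also shows that the stationary density is a bounded function plus peaks of the form $|y-c_j|^{1/\ell-1}$, and that short returns occur at rate $O(M^{-1/\ell})$.

For $\ell=2$, the square of a peak has a logarithmically divergent integral. Two distant times therefore collide with probability of order $M^{-1}\log M$, and many scales contribute equally. These collisions occur well before a short return is likely.

For $\ell>2$, only visits within $O(M^{-1/\ell})$ of $c$ matter. After magnification by $M$, each such visit produces a trail. Appendix B makes both statements precise.

## 4. Examples

**The logistic family.** Let $G(q)=aq(1-q)$, $0<a\le4$. By Avila and Moreira [19], for almost every $a$ either there is a hyperbolic attracting cycle, or (H1) holds and the recurrence of $c$ is at most polynomial. Only countably many parameters have a finite critical orbit. Theorem 1 therefore applies to almost every $a$ without an attracting cycle.

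If there is a hyperbolic attracting cycle, it attracts almost every point. The largest gap between thresholds tends to zero, so (1.3) enters an arbitrarily small trapping neighbourhood of that cycle. Consequently, *for almost every $a$, the time averages of the network converge in probability to those of the logistic map.*

**The map $4q(1-q)$.** Here $c_2=0$, $|D_j|=4^{j-1}$ and $m=1$, so Theorem 1 applies. The period remains random on the scale $\sqrt{M/\log M}$. For our thresholds, the erratic periods of the kind reported in [1] persist for large $M$, while the discrepancy in the correlations disappears.

**The maps $1-|2q-1|^\ell$, $\ell>2$.** These fall under Theorem 2(b). This proves, for a random grid, the collapse described in [7, 8].

## 5. Conclusion

For the networks and maps considered here, the exponent is $\rho=1/\ell$. This is half the correlation dimension $2/\ell$ of a density with peaks $|y-c_j|^{1/\ell-1}$, as predicted in [3]. For a quadratic maximum, the pure power law acquires a logarithmic correction.

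The proof depends on the random thresholds and on the endpoint rule (1.3). We make no claim for equally spaced thresholds, for the midpoint rule of [1], or for higher rank.

## Appendix A. Estimates for the noisy map

Constants $C$ depend only on $G$, and $M$ is large. Put

$$\eta=M^{-1}\log^2M,\qquad R=\lfloor\ell^{-1}\log M\rfloor,\qquad k_M=\log^5M,$$

where the brackets now denote the integer part. We write $\operatorname{Var}$ for total variation on $\mathbb R$.

**Step 1. The auxiliary chain.** Extend $G$ to a $C^2$ map on a small neighbourhood of $[0,1]$. Choose a smooth function $0\le\chi_*\le1$ that vanishes near $[0,1]$ and equals $1$ outside a compact part of that neighbourhood.

From $x_t$, the chain *restarts* with probability $\chi_*(x_t)$. It then jumps according to a fixed smooth density supported in $[0,1]$, and $I_{t+1}$ is empty. Otherwise

$$x_{t+1}=G(x_t)+\omega_{t+1}.$$

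The noise is *admissible* if the $\omega_t$ are independent, satisfy $|\omega_t|\le2\eta$, and have densities of variation at most $3M$. The *standard* noise is $-E_t/M$, with $E_t$ conditioned to be at most $\log^2M$.

This conditioning is negligible over $O(n)$ steps. Also, the chain (3.1) cannot restart before its first hit. Steps 2–5 hold for every admissible noise. Derivatives are always taken with the noise fixed.

**Step 2. Following the critical orbit.** Fix $\alpha\in(0,1)$. Suppose that $|x_1-c_1|\le v$, all $|\omega_i|\le v$, and $\max_{i\le j}|D_i|\le Cv^{\alpha-1}$. Then, as $v\to0$,

$$\begin{gathered}|x_j-c_j|\le Cv|D_j|,\qquad d(x_j)\ge\tfrac12d(c_j)\ge v^{o(1)},\\ \frac{\partial x_j}{\partial x_1}=(1+o(1))D_j,\qquad \Big|\frac{\partial}{\partial x_1}\log\Big|\frac{\partial x_j}{\partial x_1}\Big|\Big|\le\frac1v .\end{gathered}\tag{A.1}$$

Indeed, (H1) gives $j\le C\log(1/v)$. Then (H2) gives $d(c_i)\ge v^{o(1)}$ for $i\le j$. Since $|G''/G'|\le C/d$, induction yields

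$$x_{i+1}-c_{i+1}=G'(c_i)\big(1+O(v^{\alpha/2})\big)(x_i-c_i)+\omega_{i+1}.$$

The product of the error factors tends to $1$, and $\sum|D_i|^{-1}<\infty$. This proves the first three assertions. The last expression in (A.1) is at most $C\sum_{i<j}|D_i|/d(c_i)\le v^{\alpha-1-o(1)}$.

**Step 3. Free times and expansion.** For a large integer $r\le R$, let $p(r)$ be the first $p$ with $|D_p|\ge e^{(\ell-1/2)r}$. Then $p(r)\le Cr$. If $d(x_0)\le Ce^{-r}$, estimate (A.1) applies up to time $p(r)$, with $v=r^3e^{-\ell r}$.

Write $Y_t=\partial x_t/\partial x_0$ and $A_r=\{e^{-r-1}<d<e^{-r+1}\}$. When $d(x_0)\asymp e^{-r}$, we obtain

$$|Y_{p(r)}|\asymp e^{r/2},\qquad \big|(\log|Y_{p(r)}|)'\big|\le Ce^r.\tag{A.2}$$

Take a small $\delta$ from (F2), and choose $r_0$ with $2e^{1-r_0}\le\delta<2e^{2-r_0}$. Fix a smooth partition of unity

$$1=\chi_*+\chi_0+\sum_{r=r_0}^R\chi_r,\qquad|\chi_r'|\le Ce^r.$$

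Here $\chi_0$ vanishes on $\{d\le e^{-r_0}\}$. For $r_0\le r<R$, the function $\chi_r$ is supported in $A_r$ and does not depend on $M$. Finally, $\chi_R$ is supported in $\{d<e^{1-R}\}$. Put $p(0)=p(*)=1$.

Declare time $0$ *free*. At a free time $t$, draw a label $r$ with probability $\chi_r(x_t)$. The next free time is $t+p(r)$, and the label $*$ means a restart. Labels other than $*$ and $R$ are called *ordinary*.

By (A.1) and (H2), for each fixed $\gamma>0$,

$$d(x_t)\le M^{-\gamma}\quad\text{implies that }t\text{ is free}.\tag{A.3}$$

We claim that, for some $\zeta<1$, every sequence of ordinary labels of total duration $t$ satisfies

$$|Y_t|\ge C^{-1}\zeta^{-t}.\tag{A.4}$$

First consider a noiseless orbit that ends in $\{d<\delta\}$ and previously avoids $\{d<e^{-r_0-1}\}$. Each earlier visit to $\{d<\delta\}$ is followed by $p(r_0)$ steps outside that set. These steps gain a factor at least $C^{-1}e^{r_0/2}>1/\kappa_0$. By (F2), the total derivative is at least $\kappa_0$.

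Now consider a noisy run of $k$ labels $0$. By (F1) and continuity over bounded times, its derivative is at least $C^{-1}\zeta^{-k}$. Suppose it ends in $\{d\le\delta/2\}$. For bounded $k$, the preceding paragraph gives the lower bound $\kappa_0/2$. Taking $\zeta$ closer to $1$, we get $(\kappa_0/3)\zeta^{-k}$ for all $k$.

By (A.2), a following ordinary label $r\ge r_0$ contributes at least $3\kappa_0^{-1}e^{r/4}$, provided $\delta$ was chosen small enough. For $\zeta$ close to $1$, this exceeds $3\kappa_0^{-1}\zeta^{-p(r)}$. Multiplying these bounds proves (A.4).

**Step 4. Variation of the free density.** Let $f_t$ be the density of $x_t$ on the event that $t$ is free, and let $V=\operatorname{Var}f_0$. We prove that, for some $\zeta_1<1$,

$$\operatorname{Var}f_t\le C(1+\zeta_1^tV).\tag{A.5}$$

For $t\ge1$ we have $f_t=\sum_rP_rf_{t-p(r)}$, where $P_rh$ is the image of $\chi_rh$ after $p(r)$ steps. We suppress any dependence of these operators on the starting time.

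For ordinary $r$, put $g_r=\chi_r/|Y_{p(r)}|$. The change of variables formula gives

$$(P_rh)'=\hat P_rh'+W_rh.$$

Here $\hat P_r$ is $P_r$ with the additional weight $1/Y_{p(r)}$, and $W_rh$ is the averaged image of $\pm g_r'h\,dx$. By (A.2), $|g_r'|\le Ce^{r/2}\mathbf 1_{A_r}$ for $r\ge r_0$. Also $|g_0'|\le C$.

For $r=*$ and $r=R$, put $\hat P_r=0$ and $W_rh=(P_rh)'$. In the case $r=R$, fix $x_0$ and all noises except $\omega_1$. By (A.1), the density of $x_{p(R)}$ has variation at most $CM/|D_{p(R)}|\le Ce^{R/2}$. In total mass, therefore,

$$\|W_rf_s\|\le C\min\big(e^{r/2},\,e^{-r/2}\operatorname{Var}f_s\big)\quad(r_0\le r\le R),$$

while $\|W_0f_s\|+\|W_*f_s\|\le C$.

Let $Q_t$ be the sum of all products of the $P_r$ with ordinary labels and total duration $t$. It is positive and does not increase mass. Iterating the differentiated equation and using (A.4), we find

$$|f_t'|\le C\zeta^tQ_t|f_0'|+C\sum_r\sum_{s\le t-p(r)}\zeta^{t-s-p(r)}\,Q_{t-s-p(r)}|W_rf_s|.\tag{A.6}$$

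For any cut-off $r_1$, it follows that

$$\operatorname{Var}f_t\le C\zeta^tV+C(r_1)+C\sum_{r>r_1}e^{-r/2}\sum_s\zeta^{t-s-p(r)}\operatorname{Var}f_s.$$

Choose $\zeta_1\in(\zeta,1)$ with $\zeta_1^{-p(r)}\le e^{r/4}$, and then take $r_1$ large. Induction gives (A.5).

In particular, $Q_t1\le C$. When $\zeta_1^tV\le1$, the terms of (A.6) with $r\le r_1$ or $r=*$ are thus bounded pointwise. The terms with $r>r_1$ have total mass at most $Ce^{-r_1/4}$. The oscillation of $f_t$ on an interval of length $h$ is consequently at most

$$C\zeta^tV+Ce^{-r_1/4}+C(r_1)h.\tag{A.7}$$

**Step 5. Peaks and close visits.** Split the law of $q_t=G(x_{t-1})$ according to the last free time $t-j<t$. The label $0$ gives a part $\nu_0$ with bounded density. The labels $r\ge r_0$ give parts $\nu_j$, $j\ge1$.

For fixed noise, (A.1) shows that $q_t$ is a monotone function of $u=c_1-G(x_{t-j})$, with derivative comparable to $D_j$. Hence $\nu_j$ is dominated by an average, over the noise, of densities

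$$C|D_j|^{-1/\ell}\,|y-y_0|^{1/\ell-1},\qquad |y-y_0|\asymp|D_j|\,d(x_{t-j})^\ell\le C.\tag{A.8}$$

The centre $y_0$ depends on the noise. The bounds carry an extra factor $1+V$ if (A.5) has not yet relaxed. The same description holds for $x_t$, apart from a bounded contribution from restarts. Thus, for every interval $U$,

$$\mathbb P(q_t\in U)+\mathbb P(x_t\in U)\le C(1+V)|U|^{1/\ell}.\tag{A.9}$$

Fix small $\alpha,\gamma>0$. Consider two kinds of initial condition:

(i) a given point with $d(x_0)\le M^{-1/\ell+o(1)}$;

(ii) the uniform law on $A_r$, where $\gamma\log M-1\le r\le R$.

Use (A.1) with $v=M^{-1+o(1)}$ or $v=r^3e^{-\ell r}$, respectively, up to the first $p$ with $|D_p|\ge v^{\alpha-1}$. The density of $x_p$ has variation at most $CM/|D_p|$ in case (i), and at most $Ce^{\ell r}/|D_p|$ in case (ii). Both are at most $M^{2\alpha}$.

Begin a new labelling at time $p$. By (A.1), (A.3) and (A.5),

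$$\text{for all }t\ge1,\text{ the density of }x_t\text{ on }\{d\le M^{-\gamma}\}\text{ is at most }CM^{2\alpha}.\tag{A.10}$$

In case (i), using (A.1) before time $p$ and (A.9) afterwards, we also get

$$\mathbb P(x_t\in U)\le CM\lambda^{-t}|U|+CM^{2\alpha}|U|^{1/\ell}.\tag{A.11}$$

**Step 6. Mixing and the density at $c$.** Let $P$ be the transition operator for the standard noise, and $P_\circ$ the noiseless one. Then $P\to P_\circ$ strongly on $L^1$.

If $m=1$, put $X_0=\mathbb R$. If $m>1$, then (H3) places the support of $\mu$ strictly inside a cycle of restrictive intervals. We can therefore choose disjoint compact intervals $X_i$, $i\bmod m$, covering that support, with $G(X_i)\subset\operatorname{int}X_{i+1}$. We call $i$ the *phase*. By (F3), $P_\circ^{mt}f$ converges to the normalized restriction $\mu_0$ of $\mu$ to $X_0$, for every probability density $f$ on $X_0$.

From any starting point, $x_1$ has a density of variation at most $CM$. For $t\ge C\log M$, the density of $x_t$ is

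$$f_t+\sum_{j\ge1}P^j\Big(f_{t-j}\sum_{r:\,p(r)>j}\chi_r\Big).$$

All the $f_{t-j}$ that occur have bounded variation, and the $j$th term has exponentially small mass. By Helly's theorem and strong convergence, for each $\sigma>0$ these densities lie within $\sigma$ of a fixed compact subset of $L^1$, once $M$ is large.

On a compact set, both convergences above are uniform. Applying a further fixed number of steps, we obtain

$$\sup_{x\in X_0}\|P^{mt}(x,\cdot)-\mu_0\|\to0,\qquad t=\lceil C\log M\rceil .$$

Thus $P^m$ has a unique stationary law on $X_0$. Iterating this contraction shows that

$$\text{given the phase, the past is forgotten in }\log^3M\text{ steps, up to an error }O(M^{-10}).\tag{A.12}$$

Let $\pi_M$ be the stationary density averaged over phases. It converges in $L^1$ to the density of $\mu$. We label the stationary chain starting from the remote past, so that $\operatorname{Var}f_t\le C$.

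The non-free part of $\pi_M$ gives $\{d<h\}$ a mass at most

$$C\sum_{j:\,d(c_j)\le2h}|D_j|^{-1/\ell}=o(h),$$

by (H1) and (H2). Together with (A.7), this shows that $f_t$ differs on $\{d<h\}$ from $\mu[c-h,c+h]/2h$ by a quantity that vanishes as $M\to\infty$ and then $h\to0$. Hence $\varrho$ exists and is finite. It is positive by (F3). Finally, (A.3) gives

$$\pi_M\to\varrho\quad\text{uniformly on }\{d\le M^{-\gamma}\}.\tag{A.13}$$

**Step 7. Closed paths.** For the standard noise and $1\le k\le k_M$, we claim that

$$\int\mathbb P_x(|x_k-x|\le\eta,\ \text{no restart})\,dx\le M^{-1}(\log M)^C.\tag{A.14}$$

For bounded $k$, this follows from the hyperbolicity of the periodic points. We may therefore assume that (A.4) gives $|Y_k|\ge2$.

Bound the integral by an integral over closed paths $x_0,\dots,x_{k-1},x_0$. All links but the last carry the noise density. The last carries the indicator of $|G(x_{k-1})-x_0|\le2\eta$. This indicator is $4\eta$ times an admissible uniform density. Conversely, each noise density is at most $2M$ times such an indicator.

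At the cost of a factor $8kM\eta$, we may thus cut the path at its point nearest to $c$. It suffices to bound by $C\eta$ the corresponding integral for an admissible noise, with the conditions

$$|x_k-x_0|\le4\eta,\qquad d(x_0)\le d(x_s)\quad(s<k).$$

The points with $d(x_0)<e^{1-R}$ contribute at most $Ce^{-R}M^{2\alpha}\eta\le\eta$, by (A.10).

For the other points, all labels are ordinary. Moreover, time $k$ is free. Otherwise the last label $r$, drawn at a time $s<k$, would give

$$e^{-r/2}\le d(x_k)\le d(x_s)+4\eta\le e^{1-r}+4\eta,$$

which is impossible.

For a sequence $\mathbf r$ of ordinary labels of duration $k$, let $\chi_{\mathbf r}(x_0)$ be the product of its cut-offs, and put $g_{\mathbf r}=\chi_{\mathbf r}/|Y_k|$. On each component $U$ of $\{\chi_{\mathbf r}>0\}$, the function $x_k-x_0$ is monotone, with derivative at least $|Y_k|/2$ in modulus. Since $g_{\mathbf r}$ vanishes at the ends of $U$,

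$$\int_U\chi_{\mathbf r}\,\mathbf 1(|x_k-x_0|\le4\eta)\,dx_0\le16\eta\sup_Ug_{\mathbf r}\le16\eta\int_U|g_{\mathbf r}'|.$$

The product rule, (A.4) and $Q_s1\le C$ give, as in (A.6),

$$\mathbb E\sum_{\mathbf r}\int|g_{\mathbf r}'|\le C\sum_{r\text{ ordinary}}\ \sum_{s\le k-p(r)}\zeta^{k-s-p(r)}e^{-r/2}\le C.$$

This proves (A.14).

**Step 8. Short returns.** A *short return* from time $t$ is an intersection of $I_t$ with $I_{t+k}$, where $1\le k\le k_M$ and no restart intervenes. We prove that, in the stationary chain,

$$\mathbb P(\text{short return from time }0)\le CM^{-1/\ell}.\tag{A.15}$$

We also prove a refinement. Fix $J$, and discard the returns whose two times both lie among the $J$ steps following a single visit to $\{d\le JM^{-1/\ell}\}$. The remaining returns have probability at most

$$(C/J+o(1))M^{-1/\ell}.\tag{A.16}$$

Put $L=\exp\sqrt{\log M}$, $j_1=(\log M)^{2/3}$ and $j_2=(\log M)^{3/4}$. Call a visit *close* if $d\le LM^{-1/\ell}$. By (A.13), it has probability at most $CLM^{-1/\ell}$.

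Suppose first that none of the $j_1$ times before $0$ is a close visit. On this event, the density of $x_0$ is at most $CM^{1-1/\ell}/L$. For peaks coming from visits that are not close, this follows from (A.8). A close visit $j>j_1$ steps earlier contributes at most $CLM^{-1/\ell}\cdot M/|D_j|$, by smoothing with the first subsequent noise. Now (A.14) shows that short returns on this event have probability $o(M^{-1/\ell})$.

In the remaining case, shift time so that the close visit occurs at $0$. The return is then between times $j\le j_1$ and $j'>j$. By (A.1), $x_j$ lies within $M^{-1}e^{Cj_1}$ of $c_j$.

If $j'>j_2$, apply (A.11) to a fixed interval of comparable length around $c_j$. The conditional probability of the return is at most $L^{-2}$. Summing over $j,j'$ again gives $o(M^{-1/\ell})$.

If $j'\le j_2$, a return forces $|c_j-c_{j'}|\le M^{-1+o(1)}$. We show that then

$$|D_{j'}|\ge\sqrt\lambda\,|D_j|.\tag{A.17}$$

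Put $k=j'-j$ and $i=\lceil(\log M)^{4/5}/k\rceil$. For $ik$ steps, the orbit of $c_j$ is $k$-periodic up to an error $M^{-1+o(1)}$. It stays at distance at least $M^{-o(1)}$ from $c$. Consequently

$$|D_{j+ik}|=(1+o(1))\,|D_j|\,|D_{j'}/D_j|^i .$$

Since $\log|D_j|=o(ik)$, condition (H1) yields (A.17).

By (A.1) and (A.17), for fixed noise $x_{j'}-x_j$ is a monotone function of $u=c_1-G(x_0)$. Its derivative is at least $|D_{j'}|/C$ in modulus. A return therefore confines $u$ to an interval of length

$$\Delta=C(E_j+E_{j'})/(M|D_{j'}|).$$

By (A.13), this has probability at most $C\Delta^{1/\ell}$. If also $d(x_0)>JM^{-1/\ell}$, the probability is at most $C\Delta(JM^{-1/\ell})^{1-\ell}$. Average over the noise and sum over $j<j'$. Since $|D_{j'}|$ grows exponentially, we obtain (A.15) and (A.16).

## Appendix B. Proofs of theorems 1 and 2

We fix a horizon $Hn$ and let $H\to\infty$ at the end. For several trajectories, we use independent chains.

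**Step 1. Passage to the stationary chain.** Fix $\sigma>0$. By step 6 of appendix A, there is a fixed $t_0$ such that, for large $M$, the law of $x_{t_0}$ is within $\sigma$ of a mixture of the stationary phases.

The intervals $I_s$ with $s\le t_0$ take part in a hit with probability $O(\sigma)+o(1)$. To see this, note that the laws of $x_s$ converge in $L^1$. Up to an arbitrarily small error, they therefore have bounded densities. Lags at most $k_M$ are then excluded by (A.14). For larger lags, (A.12) makes the later intervals independent of $x_s$, given the phase. Their $\eta$-neighbourhood has measure $O(n\eta)=o(1)$.

We may thus use stationary chains. After a shift by fewer than $m$ steps, they all start in $X_0$.

Divide time into blocks of length $B\sim\log^4M$, separated by gaps of length about $2\log^3M$. Take both lengths divisible by $m$. By (A.12), the blocks may be treated as independent and identically distributed. This remains true if each is extended by a fixed number of steps.

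**Step 2. The intersections that matter.** Independent intervals with right ends $y,y'$ meet with probability at most $e^{-M|y-y'|}$. This kernel is positive definite, so it defines an inner product

$$\langle\nu,\nu'\rangle=\iint e^{-M|y-y'|}\,d\nu(y)\,d\nu'(y').$$

Its norm, denoted by $\|\cdot\|_M$, is translation invariant. It is bounded by the total mass, and also by $\sqrt{2/M}$ times the $L^2$ norm of the density.

Apply the first bound to the part $|y-y_0|\le1/M$ of (A.8), and the second to the rest. For the stationary law $\nu$ of $q_t$, this gives

$$\|\nu_j\|_M\le C|D_j|^{-1/\ell}/n,\qquad\|\nu_0\|_M=o(1/n),\qquad\|\nu\|_M\le C/n.\tag{B.1}$$

Fix an integer $J>4$, and define

$$\mathcal W=\{M^{-1/2+1/J}\le d\le M^{-1/J}\}\quad(\ell=2),\qquad \mathcal W=\{d\le JM^{-1/\ell}\}\quad(\ell>2).$$

Call a time *principal* if it is among the $J$ steps following a visit to $\mathcal W$. Let $\nu''$ be the law of $q_t$ on the event that $t$ is not principal.

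The peaks with $j>J$ have total norm at most $Ce^{-J/C}/n$. For $j\le J$, integrate the square of (A.8) over the distances excluded from $\mathcal W$. For $\ell=2$, these distances make up a proportion $O(1/J)$ of the logarithmic range. For $\ell>2$, they give a convergent tail, of relative size $O(J^{2-\ell})$. Hence

$$\limsup_{M\to\infty}n\|\nu''\|_M\le\delta_J,\qquad\delta_J\to0\quad(J\to\infty).\tag{B.2}$$

Consider intersections at lags greater than $k_M$, or between different chains. By (A.12) and the Cauchy–Schwarz inequality, the expected number involving a non-principal time is at most $CH^2\delta_J+o(1)$. The expected number involving a time in a gap, or within $J$ steps after one, is $o(1)$.

**Step 3. Quadratic maximum.** Let $\ell=2$. By (A.9), $\mathbb P(0\in I_t)\le CM^{-1/2}$. Together with (A.15), this shows that a short return or a hit at $0$ occurs before time $Hn$ with probability $O(H/\sqrt{\log M})$.

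Call two blocks *linked* if they contain visits to $\mathcal W$ such that one of the $J$ intervals following the first meets one of the $J$ intervals following the second. Let $\Phi(x,x')$ be the probability of such an intersection for independent chains started at $x,x'\in\mathcal W$.

Put $\beta=|G''(c)|/2$ and $u=c_1-G(x)$. Lebesgue measure on $\mathcal W$ becomes $(1+o(1))(\beta u)^{-1/2}du$. The variable $\log u$ ranges over an interval of length $(1-4/J+o(1))\log M$. On this range $\eta\ll u\ll1$.

Let $\Psi_i(u)=G^{i-1}(c_1-u)$. An intersection of $I_i$ with $I_j'$ forces $c_i=c_j$ and $D_i/D_j>0$. It also forces

$$u'=h(u)+w/M,\qquad h=\Psi_j^{-1}\circ\Psi_i,\qquad|w|\le C_J\sum_{k\le J}(E_k+E_k').\tag{B.3}$$

The germ $h$ at $0$ depends only on $i-j$. Its slope is $a_{i-j}=D_i/D_j$. Different values of $i-j$ give different slopes, because periodic orbits are repelling. They therefore describe disjoint sets of pairs $(u,u')$ when $M$ is large.

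Fix one such value $k=i-j$, and fix $w$ and the exponential variables. The magnified intervals $M(I_i-\Psi_i(u))$ and $M(I_j'-\Psi_j(h(u)))$ converge, uniformly in $u$, to segments given by (2.1). Thus $\Phi$ converges to a function $\phi_k(w)$. By (B.3), it is dominated by $C_Je^{-|w|/C_J}$. Integration gives

$$\iint_{\mathcal W^2}\Phi\,dx\,dx'\sim\frac{1-4/J}{\beta n^2}\sum_ka_k^{-1/2}\int\phi_k(w)\,dw=:\frac{\kappa_J}{\varrho^2n^2}.\tag{B.4}$$

In particular, $\phi_0(w)\ge e^{-|w|}$, so $\kappa_J>0$.

By (A.13), the expected number of pairs of visits that link two given blocks is $(1+o(1))\kappa_JB^2/n^2$. We check that the link probability has the same asymptotics.

Count only pairs in which each visit is the last visit to $\mathcal W$ in its block. There is at most one such pair. By (B.3),

$$\operatorname{Leb}\{x'\in\mathcal W:\Phi(x,x')>0\}\le C_J\eta/d(x).\tag{B.5}$$

Averaged over $x\in A_r$, the probability of another visit within $B$ steps is at most $M^{-1/(2J)}$. This follows from (A.10) with $\alpha$ small. Summing over $r$, the discarded pairs have expectation at most $C_JB^2\eta M^{-1/(2J)}\log M=o(B^2/n^2)$, as required.

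Conditionally on one block, (B.5) bounds its probability of being linked to another by

$$C_JB^2\eta M^{1/2-1/J}=o(B/n).\tag{B.6}$$

We now use the Chen–Stein theorem [20]. Suppose each indicator in a family is independent of all indicators outside a given neighbourhood of itself. Then the family differs in total variation from independent Poisson variables with the same means by at most a constant times

$$\sum\mathbb EZ\,\mathbb EZ'+\sum_{Z\ne Z'}\mathbb EZZ',$$

where both sums run over neighbouring pairs.

Here the indicators are the links, and two links are neighbours if they share a block. There are $O(n/B)$ blocks. By (B.4) and (B.6), both sums tend to zero. In units of $n$, the linked pairs of times therefore converge to a Poisson process of intensity $\kappa_J$ on unordered pairs.

The numbers $\kappa_J$ increase with $J$, and they are bounded by (B.1). Let $\kappa$ be their limit. By (B.2), the remaining intersections can be neglected as $J\to\infty$. If the critical orbit is infinite, only $k=0$ occurs in (B.4), which gives (2.2).

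Measure time in units of $n/\sqrt\kappa$. In the limit, the first hit is the point $s<t$ with least $t$ in a Poisson process of unit intensity. Its density is $e^{-t^2/2}$. By the lemma, the transient and the period are $s$ and $t-s$. This proves (a).

For any fixed number of initial values, the same Poisson process determines which trajectories merge. It also arises for a uniformly random mapping of $N$ points, with time measured in units of $\sqrt N$. The two partitions of the initial values into basins therefore have the same limit law.

The component sizes of a random mapping converge to the Poisson–Dirichlet law with parameter $1/2$. Moreover, convergence of all sampled partitions implies convergence of the ranked weights, by Kingman's continuity theorem. Both results are in [21, section 11]. This proves (b).

**Step 4. Flatter maximum.** Let $\ell>2$. Record each visit $x_t\in\mathcal W$ as the point $(t/n,\ n(x_t-c))$, marked by the next $J$ exponential variables.

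By (A.13), the intensity of visits in one block is $(1+o(1))\varrho(B/n)\,dz$ on $|z|\le J$. By (A.10), those followed by another visit in the same block have expectation $o(B/n)$. Since the blocks are independent, the recorded points converge to the Poisson process of section 2.3, restricted to $|z|\le J$.

For $j\le J$, Taylor's formula shows that $M(I_{t+j}-c_j)$ converges to the $j$th segment of the trail from $-|\varphi'(c)z|^\ell$. Coincidences between endpoints have probability zero. The pattern of intersections in this truncated system therefore converges as well.

The truncation omits three kinds of event. Intersections at large lags are controlled by (B.2), and short returns by (A.16). A hit at $0$ at a given non-principal time has probability at most $\|\nu''\|_M$. Their total probability up to time $Hn$ is consequently at most

$$C(H+H^2)(\delta_J+1/J)+o(1).$$

Apply this bound to the events recorded by a larger truncation $J'$. Let $M\to\infty$, and then $J'\to\infty$. The same bound follows for the system of infinite trails.

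Almost surely, therefore, all intersections and hits at the origin in a bounded time interval belong to some finite truncation. They are finite in number, so there is a first one and $t^*>0$. Also $t^*<\infty$, since infinitely many trails have $|z|\le1$ and $E_1>|\varphi'(c)|^\ell$, and any two of these meet. The lemma now gives the convergence of $(S,T)/n$.

Call a trail *closed* if it meets itself or the origin. If the critical orbit is infinite, no trail is closed, and so $T_\infty>0$.

Suppose that the critical orbit is finite. By the finiteness just proved, closed trails are emitted at a finite rate. We show that the rate is positive.

Choose $j\ge3$ such that $c_j$ is periodic, with period $k$. For any $z$, the variable $w_j$ has full support in $\mathbb R$. Indeed, $G'(c_1)<0$, so $E_1$ and $E_2$ move $w_3$ in opposite directions. If $E_j=\dots=E_{j+k}=1$, the map $w_j\mapsto w_{j+k}$ is affine and expanding, and so has a fixed point. An open set of nearby values produces a closed trail.

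Thus a closed trail is emitted before a small time $t$ with probability at least $t/C$. By (B.1), two different trails emitted before that time meet with probability $O(t^2)$. Hence $P_*>0$.

On the other hand, with positive probability no closed trail is emitted before time $1$. Independently, with positive probability two non-closed trails emitted before time $1$ meet. Hence $P_*<1$.

**Final step. Time averages.** Let $f$ be continuous. The independence of the blocks, the maximal inequality and the convergence $\pi_M\to\mu$ give

$$\max_{t\le Hn}\Big|\sum_{s<t}\Big(f(x_s)-\int f\,d\mu\Big)\Big|=o(n)\quad\text{in probability}.$$

Also $|q_s-x_s|\le\eta$. On the event that $S+T\le Hn$ and $T\ge\sigma n$, the average of $f$ over the cycle is therefore $\int f\,d\mu+o(1)$. Letting $\sigma\to0$ and $H\to\infty$ proves Theorem 1(c) and Theorem 2(a). It also settles the case $T_\infty>0$ in Theorem 2(b).

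When $T_\infty=0$, the first hit comes from a closed trail. The network either falls onto the fixed point $0$, on which $c$ lands, or closes a cycle between steps $j<j'$ with $c_j=c_{j'}$. In the latter case, the cycle follows the repelling periodic orbit a whole number of times, at a distance tending to zero. In both cases $\mu_M$ converges to the uniform measure on that orbit. This completes the proof. ∎
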